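# Nuclear Norm Regularized Least Squares on Grassmannian Manifolds: Linear Convergence to a Local Minimizer in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Shang, Cheng and Cheng proved that the accumulation points of their Grassmannian method for nuclear norm regularized least squares are critical. We strengthen this guarantee by adding a scaled step and a randomized continuation phase. For every instance, the resulting sequence converges to a critical point. For bounded data carrying Gaussian noise of size $\sigma$, it converges with probability $1-\eta$ to a strict local minimizer of the rank-constrained problem. It then reaches distance $\varepsilon$ from that minimizer in $\mathrm{poly}\cdot(1+\log(1/\varepsilon))$ steps, where the polynomial depends only on the dimensions, the normalized size of the data, $1/\sigma$ and $1/\eta$. The noise may enter the operator and the measurements together, the measurements alone if the operator is injective, or an added linear term. The result holds at every rank bound and needs no restricted isometry or nondegeneracy assumption.

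## 1 Introduction

Low-rank models in multi-task learning, matrix sensing and collaborative filtering are often fitted by solving

$$\min_{X\in\mathbb R^{m\times n}} f(X):=g(X)+\mu\|X\|_*,\qquad g(X)=\tfrac12\|\mathcal A(X)-b\|^2,\tag{1}$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ is linear. To avoid large singular value decompositions (SVDs), Liu et al. [1] write $X=UM$, where $U$ has $d$ orthonormal columns, and consider

$$\min_{U,M}\ g(UM)+\mu\|M\|_*.\tag{2}$$

Their Theorem 4 states that every accumulation point of a linearized conjugate gradient method is critical. It does not say whether the iterates converge, whether a limit is a minimizer, or how many steps are needed.

Later work addresses these questions in three ways. First, there are general rates. Hastie et al. [2] give a sublinear bound for alternating least squares, and general nonconvex methods reach gradient norm $\varepsilon$ in $\tilde O(\varepsilon^{-5/3})$ gradient steps [3] or $O(\varepsilon^{-3/2})$ Newton steps [4]. Rates based on the Łojasiewicz inequality have instance-dependent constants and exponents [5]. The exponent $1/2$, which gives linear convergence, is known for special models or special critical points [6, 7]. Generic perturbations give nondegeneracy [8], but without a bound on the constants. Second, restricted isometry conditions exclude spurious second-order points, with sharp thresholds in [9, 10]. Third, for semidefinite programs, a randomly perturbed cost gives global optimality when $d$ is at least of order $\sqrt p$ [11, 12]. The corresponding running times are polynomial in $1/\varepsilon$ [13].

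We prove a bound that is polynomial in the problem size and logarithmic in $1/\varepsilon$, for **every** $d$, in the smoothed model of Spielman and Teng [14]. To our knowledge no such bound was known for (2). It covers the range of $d$ in which spurious local minimizers exist, so the guarantee is local optimality. For comparison, without smoothing, computing a KKT point is CLS-complete already for quadratic programs [15].

The difficulty is that the algorithm's output depends on the noise. Even if most local minimizers are well conditioned, descent might select a badly conditioned one. We therefore move the data along a short random walk that ends at the given instance, and reoptimize after each move. At a badly conditioned point, the next move allows an unusually large decrease. The total decrease is bounded, so such points are rare along the walk. The noise makes the endpoint nearly indistinguishable from a typical time.

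Random continuation paths are used for polynomial systems in [16], and our Lemma 4 is a continuous version of the isolation argument of [17]. We have not seen the random walk argument or the scaling argument of Lemma 5 elsewhere.

## 2 Background

Rescaling $X$ and $f$, we take $\mu=1$ and $\|\mathcal A\|_2\le1$. The symbols $\|\cdot\|$ and $\|\cdot\|_2$ denote the Frobenius and operator norms, and $1\le d\le\min\{m,n\}$. The operator $\mathrm{SVT}_a$ replaces each singular value $x$ by $(x-a)_+$.

### 2.1 Grassmannian Manifold and Balanced Factors

The range of $U$ is a point of the Grassmannian manifold $\mathcal G_{m,d}$.

**Definition 1. Critical point:** The pair $(U,M)$ is critical for (2) if $(I-UU^T)\nabla g(UM)M^T=0$ and $-U^T\nabla g(UM)\in\partial\|M\|_*$.

(The weights printed in problem (32) of [1] differ from those in (2). We use the weights satisfied by fixed points of the iteration.)

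For $W=[W_1;W_2]\in\mathbb R^{(m+n)\times d}$, put

$$X(W)=W_1W_2^T,\qquad \varphi(W)=g(X(W))+\tfrac12\|W\|^2\ \ge f(X(W)).$$

**Definition 2. Balanced factor:** If $X=U\Sigma V^T$ is a compact SVD of rank at most $d$, a balanced factor of $X$ is $[U\Sigma^{1/2};V\Sigma^{1/2}]$, padded with zero columns. It satisfies $\varphi(W)=f(X)$.

Write $G=\nabla g(X(W))$ and $\dot X(E)=E_1W_2^T+W_1E_2^T$. Then

$$\nabla\varphi=SW,\qquad \langle E,\nabla^2\varphi\,E\rangle=\langle E,SE\rangle+\|\mathcal A\dot X(E)\|^2,\qquad S=\begin{bmatrix}I&G\\G^T&I\end{bmatrix}.\tag{3}$$

The function $\varphi$ is invariant under $W\mapsto WO$ for orthogonal $O$, and we set $\mathrm{dist}(W,W')=\min_O\|WO-W'\|$. If $SW=0$, then $W_1^TW_1=W_2^TW_2$, so $W$ is balanced up to such a rotation. Moreover $G=-UV^T+G_\perp$ with $U^TG_\perp=0$ and $G_\perp V=0$.

Balanced factors of $X$ and $X'$ satisfy

$$\mathrm{dist}(W,W')^2\le\|WW^T-W'W'^T\|_*\le 3\sqrt{m+n}\,\|X-X'\|.\tag{4}$$

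The first bound follows from the Powers–Størmer inequality $\|\Gamma^{1/2}-\Gamma'^{1/2}\|^2\le\|\Gamma-\Gamma'\|_*$ for positive semidefinite matrices [18]. The second holds because $WW^T$ is twice the projection of $\left[\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right]$ onto the positive semidefinite cone.

**Definition 3. Horizontal curvature:** Let $\mathcal H_W=\{E: W^TE\text{ is symmetric}\}$. We denote by $\kappa(W)$ the minimum of $\langle E,\nabla^2\varphi(W)E\rangle$ over unit $E\in\mathcal H_W$.

### 2.2 Perturbation Models

Let $\theta\in\mathbb R^q$ be the part of the data that carries noise, and let $\beta>0$ be a size bound. We treat two models together.

- **Model A (linear term).** The operator is fixed, $\theta=C\in\mathbb R^{m\times n}$, and $g_\theta(X)=\frac12\|\mathcal A(X)\|^2-\langle C,X\rangle$. The admissible set is $\mathcal D=\{\mathcal A^*b+\Xi:\|b\|\le\beta,\ \|\Xi\|_2\le\frac12\}$. Taking $\Xi=0$ gives (1) up to a constant.
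- **Model B (all data).** Here $\theta=(\mathcal A,b)$, the loss $g_\theta$ is that of (1), and $\mathcal D=\{\|\mathcal A\|_2\le1,\ \|b\|\le\beta\}$.

We assume $\theta\sim N(\bar\theta,\sigma^2I)$ with $0<\sigma\le1$. The mean is arbitrary and unknown to the algorithm. A Gaussian with covariance at least $\sigma^2I$ is a mixture of these laws, so our probability bounds also apply to it.

Put $\Lambda=mn+p+\beta+2$. Throughout, **$K$ denotes a number between $1$ and $\Lambda^c$ for an absolute constant $c$**, and its value may change between occurrences.

Let $\mathcal D_1$ and $\mathcal D^+$ be the sets of points within distance $1/4$ and $1/3$ of $\mathcal D$. Both are convex. On $\mathcal D^+$ we have $\|\mathcal A\|_2^2\le2$ and $f_\theta(X)\ge\|X\|_*/6-K$, and $\varphi_\theta$ is coercive. Hence $f_\theta(X)\le f_\theta(0)+1$ implies $\|X\|\le K$. On such bounded sets, all derivatives of the polynomials $g$ and $\varphi$, including derivatives in $\theta$, are bounded by $K$.

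For $\theta\in\mathcal D^+$, $\|X\|,\|X'\|\le K$ and $\|\nabla g_\theta(X)\|_2\ge\frac12$, we have

$$\|\nabla_\theta f_\theta(X)-\nabla_\theta f_\theta(X')\|\ge\|X-X'\|/K.\tag{5}$$

In Model A this is immediate, since $\nabla_\theta f=-X$. In Model B, put $y=b-\mathcal A(X)$. Then $\nabla_\theta f=(-y\otimes X,\ y)$ and $\|y\|\ge1/3$, and (5) follows from $y\otimes(X-X')=(y\otimes X-y'\otimes X')-(y-y')\otimes X'$.

Finally, fix $\eta\in(0,1)$ and define the parameters

$$\omega_0=\sigma\eta/\Lambda,\qquad \omega_1,\quad\omega_2,\quad\nu,\quad\gamma,\quad s.\tag{6}$$

Each is the preceding one raised to a sufficiently large absolute power. Thus all their reciprocals are polynomial in $\Lambda/(\sigma\eta)$.

## 3 Grassmannian Optimization with Random Continuation

### 3.1 Linearization Technique

Let $\tau=1/4$. As in [1], at $X_k=U_kM_k$ we form

$$P_k=X_k-\tau\nabla g(X_k),\qquad Q_k(X)=\tau\|X\|_*+\tfrac12\|X-P_k\|^2,\qquad \psi_k(U)=\min_M Q_k(UM).$$

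The function $\psi_k$ is defined on $\mathcal G_{m,d}$, and the minimum is attained at $M=\mathrm{SVT}_\tau(U^TP_k)$. We compare the step of [1] with a scaled step of the kind used in [2, 19].

**Algorithm 1** One Grassmannian step

1. Take any $\tilde U$ with $\psi_k(\tilde U)\le\psi_k(U_k)$, for example $U_k$ or the conjugate gradient point of [1].
2. By QR factorization, find $\hat U$ with $d$ orthonormal columns whose range contains that of $P_kM_k^T$.
3. Let $U_{k+1}$ be whichever of $\tilde U,\hat U$ has the smaller value of $\psi_k$.
4. Set $M_{k+1}=\mathrm{SVT}_\tau(U_{k+1}^TP_k)$ and $X_{k+1}=U_{k+1}M_{k+1}$.

Below, $W_k$ is a balanced factor of $X_k$.

**Lemma 1.** *If $\theta\in\mathcal D^+$ and $f(X_k)\le f(0)$, then $Q_k(X_{k+1})\le Q_k(X_k)$ and*

$$f(X_k)-f(X_{k+1})\ge\|\nabla\varphi(W_k)\|^2/K+\|X_{k+1}-X_k\|^2.\tag{7}$$

*Proof.* Let $h(W)=\frac12\|X(W)-P_k\|^2+\frac\tau2\|W\|^2$. Then $h(W)\ge Q_k(X(W))$, with equality at $W_k$, and $\nabla h(W_k)=\tau\nabla\varphi(W_k)$. In either block separately, $h$ is a convex quadratic with curvature at most $\|X_k\|_2+\tau\le K$.

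Minimizing over the second block gives a product whose columns lie in the range of $U_k$. Minimizing over the first gives $P_kW_2(W_2^TW_2+\tau I)^{-1}$, whose columns lie in the range of $\hat U$. One block carries at least half of the squared gradient, so

$$Q_k(X_{k+1})\le Q_k(X_k)-\|\nabla\varphi(W_k)\|^2/K.$$

Since $\nabla g$ is $2$-Lipschitz, $f(X)-f(X_k)\le\tau^{-1}(Q_k(X)-Q_k(X_k))-\|X-X_k\|^2$. This gives (7). □

### 3.2 Curvature of the Objective Function

We first show that positive horizontal curvature gives linear convergence, with polynomial constants.

**Lemma 2.** *There is a value $K_0$ of $K$ with the following property. Let $\theta\in\mathcal D^+$, $\alpha\in(0,1]$ and $\rho\le\alpha^6/K_0$. Suppose that $f(X_0)\le f(0)$ and that some $W_c$ satisfies*

$$\kappa(W_c)\ge\alpha,\qquad\|\nabla\varphi(W_c)\|\le\rho,\qquad\mathrm{dist}(W_0,W_c)\le\rho.$$

*Then the iterates of Algorithm 1 satisfy $\|X_k-\bar X\|^2\le(1-\alpha/K)^k$, where $\bar X$ is a strict local minimizer of $f$ among matrices of rank at most $d$. If $\operatorname{rank}\bar X<d$, then $\bar X$ minimizes $f$ over all matrices.*

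*Proof.* *The local minimizer.* For a suitable $\delta=\alpha/K$, the function $\varphi$ is $\alpha/2$-strongly convex on the ball of radius $\delta$ about $W_c$ in $W_c+\mathcal H_{W_c}$. Its minimizer $\bar W$ on this ball satisfies $\|\bar W-W_c\|\le4\rho/\alpha\le\delta/2$.

If $O$ minimizes $\|WO-W_c\|$, then $W_c^TWO$ is symmetric. So every point of $\mathcal U=\{W:\mathrm{dist}(W,W_c)\le\delta\}$ can be rotated into the ball. Consequently

$$\tfrac\alpha4\,\mathrm{dist}(W,\bar W)^2\le\varphi(W)-\varphi(\bar W)\le\|\nabla\varphi(W)\|^2/\alpha\qquad(W\in\mathcal U).\tag{8}$$

Thus $\bar W$ is a local minimizer of $\varphi$, and we may rotate it to be balanced. By (4) and (8), $\bar X=X(\bar W)$ is a strict local minimizer of $f$ on matrices of rank at most $d$.

*Growth of the model.* Write $\nabla g(\bar X)=-UV^T+G_\perp$ and $\chi=\|G_\perp\|_2-1$. If $\chi>0$, choose unit vectors with $u^TG_\perp v=-1-\chi$ and test (3) on $[u;v]e_d^T/\sqrt2$. This gives $\chi\le2\sigma_d(\bar X)$. In particular, $\operatorname{rank}\bar X<d$ forces $\chi\le0$, which is the optimality condition for the convex problem.

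Put $G'=\mathrm{SVT}_1(G_\perp)$. Since $\|G'\|_2/2\le\sigma_d(\bar X)$, the matrix $\bar X$ is a best rank-$d$ approximation of $\bar X-G'/2$. Also $G'-\nabla g(\bar X)\in\partial\|\bar X\|_*$. Hence, for $\operatorname{rank}X\le d$,

$$\langle\nabla g(\bar X),X-\bar X\rangle+\|X\|_*-\|\bar X\|_*\ge\langle G',X-\bar X\rangle\ge-\|X-\bar X\|^2.$$

The model $\bar Q$ formed at $\bar X$ therefore satisfies $\bar Q(X)-\bar Q(\bar X)\ge\frac14\|X-\bar X\|^2$.

The difference $Q_k-\bar Q$ is affine, with slope at most $\|X_k-\bar X\|$, and the iterates are bounded by $K$. Using $Q_k(X_{k+1})\le Q_k(X_k)$, we obtain

$$\|X_{k+1}-\bar X\|^2\le K\|X_k-\bar X\|.\tag{9}$$

*Convergence.* Let $e_k=f(X_k)-f(\bar X)$. Then $W_0\in\mathcal U$ and $e_k\le e_0\le K\rho^2/\alpha^2$. If $W_k\in\mathcal U$, then (8) gives $\|X_k-\bar X\|\le K\rho\alpha^{-3/2}$. By (9) and (4),

$$\mathrm{dist}(W_{k+1},\bar W)\le K(\rho\alpha^{-3/2})^{1/4}\le\delta/2.$$

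So every $W_k$ lies in $\mathcal U$. Now (7) and (8) give $e_{k+1}\le(1-\alpha/K)e_k$ and $\|X_k-\bar X\|^2\le Ke_k/\alpha$. The claim follows because $Ke_0/\alpha\le1$. □

The data act on $W$ only through $X(W)$. We therefore need to know that a direction of small curvature actually moves $X(W)$.

**Lemma 3.** *Let $\theta\in\mathcal D^+$, and let $W$ be a balanced factor of $X$, where $\|X\|\le K$ and the nonzero singular values of $X$ are at least $\alpha\in(0,1]$. Assume one of the following:*

*(a) $\operatorname{rank}X=d$ and $\|\nabla\varphi(W)\|\le\sqrt\alpha$;*

*(b) $\nabla\varphi(W)=0$ and $\|G_\perp\|_2\le1-\alpha$.*

*Then every unit $E\in\mathcal H_W$ with $\langle E,\nabla^2\varphi\,E\rangle\le\alpha/2$ satisfies $\|\dot X(E)\|\ge\alpha^{3/2}/K$.*

*Proof.* Let $X=U\Sigma V^T$ have rank $r$ and put $Y_\pm=[U;\pm V]/\sqrt2$. Split $E=[F,F_0]$ after column $r$, and write

$$F=Y_+B+Y_-B'+[F_1;F_2],\qquad U^TF_1=0,\quad V^TF_2=0.$$

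The condition $E\in\mathcal H_W$ says that $\Sigma^{1/2}B$ is symmetric and $Y_+^TF_0=0$.

The two off-diagonal blocks of $\dot X(E)$ relative to $(U,V)$ are $F_1\Sigma^{1/2}$ and $\Sigma^{1/2}F_2^T$. The symmetric part of $U^T\dot X(E)V$ is $(B\Sigma^{1/2}+\Sigma^{1/2}B^T)/\sqrt2$, whose entries are $B_{ij}(\sigma_i+\sigma_j)/\sqrt{2\sigma_j}$. Therefore $E'=[Y_-B',F_0]$ satisfies

$$\|E-E'\|\le2\|\dot X(E)\|/\sqrt\alpha.$$

With $R=\mathrm{diag}(I_m,-I_n)$, we have $SY_-=2Y_--RSY_+$, and $\|SY_+\|\le1$ in both cases. The block $F_0$ occurs only in case (b), where $S\succeq\alpha I$ on the orthogonal complement of $Y_+$. Thus $\langle E',SE'\rangle\ge\alpha\|E'\|^2$. By (3),

$$\alpha/2\ge\langle E,SE\rangle\ge\alpha-K\|E-E'\|,$$

which proves the lemma. □

### 3.3 Regularity of the Convex Minimizer

When $\sigma_d(X)$ is small, our algorithm will be close to solving the convex problem. The next two lemmas control that case. Put $F(\theta)=\min_X f_\theta(X)$.

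**Lemma 4.** *For almost every $\theta\in\mathcal D_1$, the minimizer $X^*$ of $f_\theta$ is unique. Except on an event of probability $K\omega_1^{1/10}/\sigma$, if $\theta\in\mathcal D_1$, then*

$$f_\theta(X)-F(\theta)\le\epsilon\le\omega_1\quad\Longrightarrow\quad\|X-X^*\|\le\epsilon^{2/5}.\tag{10}$$

*Proof.* Let $w(\epsilon)$ be the largest distance between an $\epsilon$-optimal point $X$ and a minimizer $X^*$. Take $t=\sqrt\epsilon$ and a coordinate vector $e$, and put

$$\Delta(\theta)=2F(\theta)-F(\theta+te)-F(\theta-te).$$

Use $X$ as a trial point at one of $\theta\pm te$ and $X^*$ at the other. Taylor expansion in $\theta$ gives

$$t\,|\partial_ef_\theta(X)-\partial_ef_\theta(X^*)|\le\Delta(\theta)+K\epsilon.$$

In particular, the right side is nonnegative.

A line parallel to $e$ meets $\mathcal D_1$ in an interval of length at most $K$. The integral of $\Delta$ over this interval telescopes to two integrals of first differences of $F$, each over a length $t$. Since $F$ is $K$-Lipschitz on $\mathcal D^+$, this integral is at most $Kt^2$. The conditional density of $\theta$ on the line is at most $1/\sigma$. Hence $\mathbb E[\mathbf 1_{\mathcal D_1}(\Delta+K\epsilon)]\le K\epsilon/\sigma$.

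If $\|\nabla g(X^*)\|_2\ge\frac12$, we sum over coordinates and apply (5). Otherwise $X^*=0$ and $f(X)-f(0)\ge\|X\|_*/2$, so $w(\epsilon)\le2\epsilon$. Together these give

$$\mathbb E[\mathbf 1_{\mathcal D_1}w(\epsilon)]\le K\sqrt\epsilon/\sigma.$$

Letting $\epsilon\to0$ proves uniqueness. For (10), apply Markov's inequality at $\epsilon_j=2^{-j}\omega_1$ with threshold $(\epsilon_j/2)^{2/5}$, and sum over $j\ge0$. □

**Lemma 5.** *With probability at most $\eta/8+K\omega_1/(\sigma\sqrt\eta)$, we have $\theta\in\mathcal D$ and the matrix $X^*-\nabla g(X^*)$ has a singular value in $[1-\omega_1,1+\omega_1]$.*

*Proof.* Put $Z(P)=P-\mathrm{SVT}_1(P)$. A matrix $X$ minimizes $f$ if and only if $P=X-\nabla g(X)$ satisfies $X=\mathrm{SVT}_1(P)$. We express the data in terms of $P$.

- In Model A, let $z=P$ and $\Theta(z)=\mathcal A^*\mathcal A\,\mathrm{SVT}_1(P)+Z(P)$.
- In Model B, let $a_1,\dots,a_p$ be the measurement matrices and fix $i$. Let $z=(P,y,(a_l)_{l\ne i})$ with $y_i\ne0$. Define $\Theta(z)=(\mathcal A,b)$ by solving
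$$\mathcal A^*y=Z(P),\qquad b=y+\mathcal A\,\mathrm{SVT}_1(P)\tag{11}$$
for $a_i$ and $b$.

In both models $\Theta$ is locally Lipschitz, and distinct preimages of $\theta$ give distinct minimizers of $f_\theta$. Let $\pi$ be the density of $\theta$ and $\mathcal J$ the absolute Jacobian determinant of $\Theta$. The area formula gives

$$I(\mathcal B):=\int_{\mathcal B}\pi(\Theta(z))\mathcal J(z)\,dz=\mathbb E\,\#\{z\in\mathcal B:\Theta(z)=\theta\}.$$

By Lemma 4, $I(\mathcal B)\le1$ whenever $\Theta(\mathcal B)\subset\mathcal D_1$.

The map $\mathrm{SVT}_a$ is differentiable wherever no singular value equals $a$. As it is a proximal map, its derivative is symmetric with spectrum in $[0,1]$. Let $D$ be the derivative of $\mathrm{SVT}_1$ at $P$. Then, almost everywhere,

$$\mathcal J(z)=c(z)\,\big|\det\big(I-(I-\mathcal A^*\mathcal A)D\big)\big|,\tag{12}$$

where $c=1$ in Model A and $c=|y_i|^{-mn}$ in Model B. For Model B, differentiate the equations (11). Their Jacobian in $(a_i,b)$ is block triangular with absolute determinant $|y_i|^{mn}$. Their Jacobian in $(P,y)$ is, up to signs, $\left[\begin{smallmatrix}D-I&\mathcal A^*\\\mathcal AD&I\end{smallmatrix}\right]$, and a Schur complement gives (12).

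For $0<t<1$, let $z_t$ be $z$ with $P$ replaced by $tP$. We claim that for almost every $z$ with $\Theta(z)\in\mathcal D$,

$$\mathcal J(z_t)\ge\mathcal J(z).\tag{13}$$

The derivative $D_t$ of $\mathrm{SVT}_1$ at $tP$ equals that of $\mathrm{SVT}_{1/t}=\mathrm{SVT}_{1/t-1}\circ\mathrm{SVT}_1$ at $P$. Thus $D_t=D'D$, where all three operators are symmetric with spectrum in $[0,1]$. It follows that $D'$ and $D$ commute, and $D_t\preceq D$. With $H=I-\mathcal A^*\mathcal A$ we have $0\preceq H\preceq I$, so

$$\det(I-H^{1/2}D_tH^{1/2})\ge\det(I-H^{1/2}DH^{1/2})\ge0.$$

This proves (13) in Model A.

In Model B, the matrix $a_i$ also changes, by $(Z(tP)-Z(P))/y_i$. This is a combination of singular dyads of $P$ with $t\sigma_l(P)<1$, and $D_t$ annihilates these. Hence $\mathcal A$ is unchanged on the range of $D_t$. The determinant in (12) at $z_t$ equals $\det(I-D_t^{1/2}(I-\mathcal A^*\mathcal A)D_t^{1/2})$, so it is unaffected by the change. This proves (13) in Model B.

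Now fix $j$, and let $\mathcal B$ consist of those $z$ with

$$\Theta(z)\in\mathcal D,\qquad\|\Theta(z)-\bar\theta\|\le\sigma\sqrt{8q/\eta},\qquad|\sigma_j(P)-1|\le\omega_1.$$

In Model B we also require $|y_i|\ge1/(2\sqrt p)$. Under the other conditions some $i$ satisfies this, since $\|y\|\ge\|Z(P)\|\ge\frac12$.

On $\mathcal B$ we have $\|\Theta(z_t)-\Theta(z)\|\le K(1-t)$. If $1-t\le\sigma\sqrt\eta/K$, it follows that

$$\Theta(z_t)\in\mathcal D_1,\qquad\pi(\Theta(z_t))\ge\tfrac12\pi(\Theta(z)),\qquad t^{mn}\ge\tfrac12.$$

By (13), the scaled set $\mathcal B_t=\{z_t:z\in\mathcal B\}$ then satisfies $I(\mathcal B_t)\ge I(\mathcal B)/4$.

The sets with $t=(1-3\omega_1)^k$, $k\ge0$, are disjoint, because $\sigma_j$ lies in disjoint intervals on them. At least $\sigma\sqrt\eta/(K\omega_1)$ of these values of $t$ are in the allowed range. The union of those sets has $I\le1$, so $I(\mathcal B)\le K\omega_1/(\sigma\sqrt\eta)$. Summing over $i,j$ and using $\Pr(\|\theta-\bar\theta\|>\sigma\sqrt{8q/\eta})\le\eta/8$ completes the proof. □

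### 3.4 Continuation Iteration

Let $W$ be a balanced factor of the current matrix. A *curvature step along $E$* replaces that matrix by $X(W+uE)$, where $u$ minimizes the quartic $u\mapsto\varphi(W+uE)$. All free choices in stage $t$ below follow fixed measurable rules that depend only on stages $0,\dots,t$.

**Algorithm 2** Grassmannian optimization with random continuation

**Input:** the data $\theta$, the rank bound $d$, and $\beta,\sigma,\eta$.

1. Set $T=\lceil\omega_1/s^2\rceil$ and $X=0$. Independently draw $J$ uniformly from $\{0,\dots,T-1\}$ and $\xi_1,\dots,\xi_T$ uniformly from $\{\pm1\}^q$.
2. Put $\theta_t=\theta-s(\xi_{t+1}+\dots+\xi_J)$ for $0\le t\le J$. If $\|\theta_t-\theta_0\|>1/8$ for some such $t$, go to step 4.
3. For $t=0,\dots,J$, run the following stage with data $\theta_t$.
   - If $t>0$, take a curvature step along $E^{(t-1)}$. If afterwards $f(X)>f(0)$, reset $X=0$.
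   - While $\|\nabla\varphi(W)\|>s$ or $\lambda_{\min}(\nabla^2\varphi(W))<-\nu$: apply Algorithm 1 if the first inequality holds, and otherwise take a curvature step along a lowest eigenvector.
   - Record $X^{(t)}=X$, its balanced factor $W^{(t)}$, and a unit $E^{(t)}\in\mathcal H_{W^{(t)}}$ attaining $\kappa(W^{(t)})$.
4. Starting from $X_0=X$, iterate Algorithm 1 with the original data $\theta=\theta_J$.

Each pass through the while loop decreases $f$ by at least $s^2/K$. For Algorithm 1 this is Lemma 1. For a curvature step, a displacement of length $\nu/K$ with the appropriate sign already gains $\nu^3/K$. So a stage with $\theta_t\in\mathcal D^+$ has at most $K/s^2$ passes.

Call stage $t$ *bad* if $\sigma_d(X^{(t)})\ge\nu$ and $\kappa_{\theta_t}(W^{(t)})<\gamma$.

**Lemma 6.** *Let $\mathcal F$ be the event that $\theta\in\mathcal D$ and that either step 3 is skipped or stage $J$ is bad. Then*

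$$\Pr(\mathcal F)\le K\sqrt{\omega_1}/\sigma+K\gamma/(\omega_1\nu^3).$$

*Proof.* *Changing the experiment.* The event $\mathcal F$ is determined by $(\theta_0,J,\xi)$. Given $(J,\xi)$, the vector $\theta_0$ has law $N(\bar\theta-v,\sigma^2I)$, where $v=s\sum_{t\le J}\xi_t$. This law is within total variation distance $\|v\|/\sigma$ of $N(\bar\theta,\sigma^2I)$. Moreover $\mathbb E\|v\|\le s\sqrt{qT}\le K\sqrt{\omega_1}$.

At a cost of $K\sqrt{\omega_1}/\sigma$ in probability, we may therefore take $\theta_0$ independent of $(J,\xi)$. Fix $\theta_0$ and continue the walk $\theta_{t+1}=\theta_t+s\xi_{t+1}$ to time $T$. Each $\xi_{t+1}$ is now independent of stages $0,\dots,t$, and $J$ is independent of the whole walk.

Let $t^*$ be the first time that $\|\theta_t-\theta_0\|>1/8$, or $T$ if there is none. Doob's inequality gives

$$\Pr(t^*<T)\le64qTs^2\le K\omega_1.$$

If $\theta_0$ is farther than $1/8$ from $\mathcal D$, then $\mathcal F$ implies $t^*<T$ and we are done. Otherwise $\theta_t\in\mathcal D^+$ for all $t\le t^*$.

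*The total gain is bounded.* Define

$$\Gamma_{t+1}=f_{\theta_{t+1}}(X^{(t)})-f_{\theta_{t+1}}(X^{(t+1)})\ge0.$$

For $t<t^*$, the conditional mean of $f_{\theta_{t+1}}(X^{(t)})-f_{\theta_t}(X^{(t)})$ is at most $Ks^2$, because the term linear in $\xi_{t+1}$ has mean zero. Also $|f_{\theta_t}(X^{(t)})|\le K$ for $t\le t^*$. Telescoping gives

$$\mathbb E\sum_{t<t^*}\Gamma_{t+1}\le K+KTs^2\le K.\tag{14}$$

*A bad stage forces a large gain.* Suppose $t<t^*$ and stage $t$ is bad. Abbreviate $W=W^{(t)}$, $E=E^{(t)}$ and $X=X^{(t)}$. Lemma 3(a) gives $\|\dot X(E)\|\ge\nu^{3/2}/K$. Since $s\ge\|SW\|\ge(1-\|G\|_2)\|W\|$ and $\|W\|^2\ge2\nu$, we have $\|G\|_2\ge\frac12$. Differentiating (5) along $\dot X(E)$ shows that

$$\zeta=\nabla_\theta\langle\nabla g_\theta(X),\dot X(E)\rangle\big|_{\theta=\theta_t}\qquad\text{satisfies}\qquad\|\zeta\|\ge\nu^{3/2}/K.$$

After the next move of the data, the slope along $E$ is

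$$a=\langle\nabla\varphi_{\theta_{t+1}}(W),E\rangle=a_0+s\langle\zeta,\xi_{t+1}\rangle+O(Ks^2),$$

where $a_0$ is determined by the past and $|a_0|\le s$. Hence $|a|\le Ks$ and $\mathbb E[a^2\mid\text{past}]\ge s^2\nu^3/K$. For $|u|\le1$,

$$\varphi_{\theta_{t+1}}(W+uE)-\varphi_{\theta_{t+1}}(W)\le au+\tfrac12(\gamma+Ks)u^2+K|u|^3.$$

Take $u=-a/(4\gamma)$. Since $s\le\gamma^2/K$, the right side is at most $au+2\gamma u^2=-a^2/(8\gamma)$. The first curvature step of stage $t+1$ gains at least this amount, and the rest of the stage does not increase $f$. Thus

$$\mathbb E[\Gamma_{t+1}\mid\text{past}]\ge\frac{s^2\nu^3}{K\gamma}.$$

Combining this with (14) gives

$$\Pr(J<t^*,\ \text{stage }J\text{ is bad})=\frac1T\sum_{t<T}\Pr(t<t^*,\ \text{stage }t\text{ is bad})\le\frac{K\gamma}{Ts^2\nu^3}.$$

Since $Ts^2\ge\omega_1$, the lemma follows. □

### 3.5 Convergence Analysis

**Theorem 7.** *Consider Model A or Model B, any $1\le d\le\min\{m,n\}$, and the sequence $X_k=U_kM_k$ generated in step 4 of Algorithm 2. There is an absolute constant $c$ such that the following holds with $\mathsf P=(\Lambda/(\sigma\eta))^c$.*

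*(I) For every $\theta\in\mathcal D$ and every outcome of the random choices, step 3 takes at most $\mathsf P$ steps. The whole sequence $X_k$ converges to a matrix $\bar X$, and every accumulation point of $(U_k,M_k)$ is critical for (2).*

*(II) Let $\theta$ be Gaussian with any mean and covariance at least $\sigma^2I$. Outside an event of probability at most $\eta$, taken over the noise and the algorithm, $\theta\in\mathcal D$ implies that $\bar X$ is a strict local minimizer of $f_\theta$ among matrices of rank at most $d$, and*

$$\|X_k-\bar X\|\le(1-1/\mathsf P)^k\qquad\text{for all }k\ge0.$$

*If in addition $\operatorname{rank}\bar X<d$, then $\bar X$ is a global minimizer of the convex function $f_\theta$.*

*Proof.* (I) If step 3 is run, all $\theta_t$ lie within $1/4$ of $\theta$. It therefore takes at most $KT/s^2\le K/s^4$ steps.

Convergence follows by the standard Łojasiewicz argument [20]. Put $e_k=f(X_k)-\lim_l f(X_l)$. If some $e_k=0$, then (7) shows that the sequence is constant from then on. Otherwise, since $\varphi$ is a polynomial and the $W_k$ are bounded, there are $a\in[\frac12,1)$ and $c_1>0$ with $\|\nabla\varphi(W_k)\|\ge c_1e_k^a$ for large $k$. By (7), for some $c_2>0$,

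$$e_k-e_{k+1}\ge c_2\,e_k^a\,\|X_{k+1}-X_k\|.$$

Concavity of $e\mapsto e^{1-a}$ gives $\|X_{k+1}-X_k\|\le(e_k^{1-a}-e_{k+1}^{1-a})/(c_2(1-a))$. The right side is summable, so $X_k$ converges.

Let $(U,M)$ be an accumulation point. By (7), $\nabla\varphi(W_k)\to0$, which gives $(I-UU^T)\nabla g(\bar X)M^T=0$. Passing to the limit in Algorithm 1 gives $M=\mathrm{SVT}_\tau(M-\tau U^T\nabla g(\bar X))$. This is the second condition of Definition 1.

(II) By Section 2.2 we may assume covariance $\sigma^2I$. By (6), the exceptional events of Lemmas 4, 5 and 6 have total probability at most $\eta$. Suppose that none occurs and that $\theta\in\mathcal D$. Then

$$\|\nabla\varphi(W_0)\|\le s,\qquad\nabla^2\varphi(W_0)\succeq-\nu I,$$

and stage $J$ is not bad.

*Case 1: $\sigma_d(X_0)\ge\nu$.* Then $\kappa(W_0)\ge\gamma$. Apply Lemma 2 with $W_c=W_0$, $\alpha=\gamma$ and $\rho=s$.

*Case 2: $\sigma_d(X_0)<\nu$.* The last column of $W_0$ has squared norm less than $2\nu$. Testing (3) on $ve_d^T$ for unit vectors $v$ gives $S\succeq-K\nu I$. Let $W^*$ be a balanced factor of $X^*$, with as many columns as needed. Convexity of $g$ yields

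$$f(X_0)-f(X^*)\le\tfrac12\langle S,W_0W_0^T\rangle-\tfrac12\langle S,W^*W^{*T}\rangle\le K\nu.$$

By (10), $\|X_0-X^*\|\le K\nu^{2/5}$, so $\sigma_d(X^*)<\omega_1$.

By Lemma 5, the nonzero singular values of $X^*$ exceed $\omega_1$, and $\|G_\perp\|_2<1-\omega_1$ at $X^*$. Hence $\operatorname{rank}X^*<d$, and we may give $W^*$ exactly $d$ columns. By (4), $\mathrm{dist}(W_0,W^*)\le K\nu^{1/5}$.

We claim that $\kappa(W^*)\ge\omega_2$. Otherwise Lemma 3(b) gives a unit $E$ with curvature below $\omega_2$ and $\|\dot X(E)\|\ge\omega_1^{3/2}/K$. The matrix $X'=X(W^*+\omega_2E)$ then satisfies

$$f(X')-f(X^*)\le K\omega_2^3,\qquad\|X'-X^*\|\ge\omega_2\omega_1^{3/2}/K-\omega_2^2.$$

But (10) gives $\|X'-X^*\|\le K\omega_2^{6/5}$. This is impossible when $\omega_2$ is a sufficiently high power of $\omega_1$, and the claim follows. Apply Lemma 2 with $W_c=W^*$, $\alpha=\omega_2$ and $\rho=K\nu^{1/5}$.

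In both cases $\|X_k-\bar X\|^2\le(1-\gamma/K)^k$, and $K/\gamma$ is polynomial in $\Lambda/(\sigma\eta)$. □

### 3.6 Complexity Analysis

On the successful event in Theorem 7(II), distance $\varepsilon\in(0,1)$ from $\bar X$ is reached after $O(\mathsf P(1+\log(1/\varepsilon)))$ steps in total. We count exact arithmetic, with SVDs and symmetric eigenproblems as primitives.

With $\tilde U=U_k$, Algorithm 1 uses one gradient, $O(mnd)$ further operations, and SVDs only of $d\times n$ matrices. The continuation phase also solves eigenproblems of order at most $(m+n)d$, and its length does not depend on $\varepsilon$. The exponent $c$ produced by our proof is very large, and we make no claim about practical speed.

## 4 Graph Regularization Extensions

Let $L_1,L_2$ be graph Laplacians and put $R_i=I+\lambda_iL_i$ with $\lambda_i\ge0$. Consider the model of [21],

$$\min_W\ g(W_1W_2^T)+\tfrac12\operatorname{tr}(W_1^TR_1W_1)+\tfrac12\operatorname{tr}(W_2^TR_2W_2).$$

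It differs from the graph model in [1], which penalizes the orthonormal factor.

In Model A, the substitution $W_i'=R_i^{1/2}W_i$ gives our function $\varphi$, with operator $X'\mapsto\mathcal A(R_1^{-1/2}X'R_2^{-1/2})$ and linear term $R_1^{-1/2}CR_2^{-1/2}$. Since $R_i\succeq I$, admissible data remain admissible. Theorem 7 therefore applies to the transformed problem, with $\sigma$ replaced by $\sigma/\sqrt{\|R_1\|_2\|R_2\|_2}$.

## 5 Examples

We record three settings in which $\theta\in\mathcal D$ with high probability. We use Markov's inequality for $\|b\|$. We also use the fact that a standard Gaussian $k\times l$ matrix has operator norm at most $\sqrt k+\sqrt l+\sqrt{2\ln(1/\eta)}$ with probability at least $1-\eta$ [22].

### 5.1 Noisy Measurements

Let $\mathcal A$ be injective, as in multi-task regression with a full-rank design or low-rank approximation with positive weights. Suppose $b\sim N(\bar b,\sigma_b^2I)$. This is Model A with

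$$\Xi=0,\qquad\sigma=\min\{1,\sigma_b\,\sigma_{\min}(\mathcal A)\},\qquad\beta=\|\bar b\|+\sigma_b\sqrt{p/\eta}.$$

The conclusions of Theorem 7(II) hold for problem (1) itself, with probability at least $1-2\eta$.

### 5.2 Underdetermined Problems

Let $p$ be arbitrary, and add independent $N(0,\sigma^2)$ noise to every entry of $(\bar{\mathcal A},\bar b)$. Suppose that

$$\|\bar{\mathcal A}\|_2\le\tfrac12,\qquad\sigma\big(\sqrt p+\sqrt{mn}+\sqrt{2\ln(1/\eta)}\big)\le\tfrac12.$$

This is Model B with $\beta=\|\bar b\|+\sigma\sqrt{p/\eta}$. The conclusions hold with probability at least $1-3\eta$.

### 5.3 Matrix Completion

Let $\mathcal A$ sample any set of entries, and let $\beta=\|b\|$. Suppose the loss contains a term $-\langle\Xi,X\rangle$, where $\Xi$ has independent $N(0,\sigma^2)$ entries and $\sigma(\sqrt m+\sqrt n+\sqrt{2\ln(1/\eta)})\le\frac12$. The conclusions hold for this perturbed objective with probability at least $1-2\eta$. If only the observed entries are noisy and some entries are unobserved, we obtain only part (I).

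## 6 Conclusions

A scaled step and a random continuation phase turn the critical-point guarantee of [1] into a smoothed polynomial-time guarantee. At every rank bound, and for bounded data under either Gaussian perturbation model, the iterates converge linearly to a strict local minimizer with high probability and at an inverse-polynomial rate. We leave open a small polynomial exponent, and the case of a fixed noninjective operator with noise only in the measurements.
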